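# Complete Cut-Free Calculi for DL2 and All Semialgebraic Differentiable Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentiable logics turn logical specifications into loss functions. Affeldt, Bruni, Komendantskaya, Ślusarz and Stark gave sound hypersequent calculi for two of them, DL2 and STL$_\infty$. Their calculi omit the multiplicative disjunction of DL2 and the negation of STL$_\infty$, and they left completeness open.

We give a finite, cut-free hypersequent calculus that is sound and complete for all of propositional DL2. Its sequents contain formal products of formulas, and every valid hypersequent has a derivation built from its own subformulas. Using strict sequents as well, we obtain such a calculus for every propositional logic with finitely many connectives whose domain and connectives are semialgebraic over $\mathbb Q$. This covers STL$_\infty$ with negation, product logic with its monoidal disjunction, and Yager logic with a rational parameter. We also prove that products of unbounded length are necessary. In any finite calculus whose rules preserve truth under each DL2 valuation, even one with cut, certain valid sequents of size $O(n^2)$ require products of $\Omega(n)$ subformulas.

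## 1 Introduction

A differentiable logic assigns to each formula a real number that measures how badly the formula is violated. A neural network can then be trained to make this number small. To justify replacing one specification by another, one needs to prove inequalities between the resulting loss functions.

Affeldt et al. [1] studied sequent calculi for this purpose. They proposed hypersequent calculi for DL2 [10] and for STL$_\infty$, a limit of the logics STL$_\nu$ of [19]. They proved both sound, and weakly complete in the sense that nine lattice and monoid laws are derivable. Their DL2 calculus has no rules for $\oplus$, which is the disjunction of the original DL2.

**Example 1.1.** In DL2, the conjunction $\odot$ adds losses and the disjunction $\oplus$ multiplies them. The valid sequent
$$(p\oplus p)\odot(q\oplus q)\ \vdash\ (p\oplus q)\odot(p\oplus q)$$
says that $x^2+y^2\ge 2xy$. Every integer polynomial inequality on the non-negative orthant can be expressed in this way, given a constant of loss 1.

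*What makes $\oplus$ difficult?* Without $\oplus$ and comparisons, DL2 is cancellative hoop logic, whose complete cut-free calculi rest on linear programming [16]. With multiplication, completeness can be obtained from the Positivstellensatz, as in Polynomial Lawvere Logic [3]. Such proofs introduce auxiliary polynomials and later cancel them. Cancelling a term from both sides of a sequent is a form of cut, so a cut-free calculus has to manage without it.

Our contributions are the following.

1. We prove that the axioms of an ordering have real solutions even when they are imposed on formal differences that cannot be cancelled (Theorem 5.2).
2. We deduce that a finite cut-free calculus is complete for full propositional DL2 (Theorem 4.1). Multiplication needs only two new structural rules, analogous to the familiar (MIX) and (SPLIT).
3. We construct a finite cut-free complete calculus for every logic with finitely many connectives that is semialgebraic over $\mathbb Q$ (Theorem 4.2).
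4. We prove a degree lower bound for all finite calculi with truth-preserving rules for DL2 (Theorem 4.3). It implies that no such calculus on the ordinary hypersequents of [1] is complete and has the subformula property.

Sections 2 and 3 introduce the logics and the background results. Section 4 presents the calculi and the main theorems. Section 5 contains the algebraic argument, Section 6 the completeness proofs, and Section 7 the negative results. Sections 8 and 9 discuss related and future work.

## 2 Preliminaries on differentiable logics

We work with losses, which we call *weights*. A smaller weight is closer to truth. Throughout, *semialgebraic* means definable by a Boolean combination of polynomial inequalities with integer coefficients.

**Definition 2.1 (Semialgebraic logic).** A *semialgebraic logic* consists of a non-empty semialgebraic set $D\subseteq[0,\infty)$ and finitely many connectives. Each connective is interpreted by a function $D^k\to D$, with $k\ge0$, whose graph is semialgebraic. A *valuation* $w$ maps variables to $D$ and extends to formulas through these functions.

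We do not assume that the connectives are continuous, monotone or associative.

**Definition 2.2 (DL2).** DL2 has $D=[0,\infty)$ and the following connectives, where $x=w(A)$ and $y=w(B)$.

| $\top$ | $\mathsf I$ | $A\odot B$ | $A\oplus B$ | $A\wedge B$ | $A\vee B$ | $A\Rightarrow B$ |
|---|---|---|---|---|---|---|
| $0$ | $1$ | $x+y$ | $xy$ | $\max(x,y)$ | $\min(x,y)$ | $\max(y-x,0)$ |

This is the semantics of [1] with $w(A)=-[\![A]\!]$. The constant $\mathsf I$ stands for the comparison $1\le0$. Theorems 4.1 and 4.3 hold with or without it.

**Example 2.3.** Gödel, Łukasiewicz and product logic, with all the propositional connectives of [1], are semialgebraic under $w(A)=1-[\![A]\!]$. So is Yager$_r$ for every rational $r>0$. For STL$_\infty$, including its negation, use the decreasing bijection $x\mapsto1-x/(1+|x|)$ from $[-\infty,\infty]$ to $[0,2]$. The standard semantics of product Łukasiewicz logic [13] and of ŁΠ½ [9] are further examples.

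## 3 Mathematical background

We use four classical results. For the first three see [4, Chapters 4 and 5], and for the last see [18, Chapter 7].

**(B1) Tarski–Seidenberg.** Projections of semialgebraic sets are semialgebraic. A finite system of polynomial equations and inequalities over $\mathbb Q$ that is solvable in some ordered field is solvable in $\mathbb R$.

**(B2) Prime cones.** Let $T$ be a subset of a commutative ring that is closed under sums and products, contains all squares and omits $-1$. Suppose that $ab\in T$ implies $a\in T$ or $-b\in T$. Then $T=\{a:h(a)\ge0\}$ for some homomorphism $h$ into an ordered field.

**(B3) Positivstellensatz.** If a finite system $g_i>0$, $h_j=0$ of integer polynomials has no real solution, there is an identity
$$\pi_0+\sum_l s_l^2\pi_l+\sum_jt_jh_j=0.$$
Here $s_l,t_j$ are integer polynomials, and $\pi_0$ and the $\pi_l$ are possibly empty products of the $g_i$.

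**(B4) Transposition theorem.** Let $e_1,\dots,e_s$ be integer vectors and $J\subseteq\{1,\dots,s\}$. Suppose there is no integer relation $\sum c_je_j=0$ whose coefficients outside $J$ are non-negative and not all zero. Then some real vector $\eta$ satisfies $\eta\cdot e_j=0$ for $j\in J$ and $\eta\cdot e_j>0$ for $j\notin J$.

## 4 Overview of the calculi and main results

### 4.1 Hypersequents with products

A *block* $\pi=\langle A_1,\dots,A_k\rangle$ is a finite multiset of formulas. A *structure* $\Gamma$ is a finite multiset of blocks. We identify a formula with a one-element block, and a block with a one-element structure.

A comma denotes the union of structures. The *product* $\Gamma\Delta$ has one block for each pair of blocks from $\Gamma$ and $\Delta$, namely their union. Weights are given by
$$w(\pi)=\prod_{A\in\pi}w(A),\qquad w(\Gamma)=\sum_{\pi\in\Gamma}w(\pi).$$
Thus $w(\Gamma\Delta)=w(\Gamma)w(\Delta)$. The empty block $\langle\rangle$ has weight 1, and the empty structure has weight 0.

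A *sequent* $\Gamma\vdash\Delta$ is true under $w$ if $w(\Gamma)\ge w(\Delta)$. A *strict sequent* $\Gamma\Vdash\Delta$ is true if $w(\Gamma)>w(\Delta)$. We write $\rhd$ for either turnstile.

A *hypersequent* $S_1\mid\dots\mid S_m$ is a finite non-empty multiset of sequents. It is true if one of its components is true, and *valid* if it is true under every valuation. It is *atomic* if all its formulas are variables. It is *ordinary* if it has no strict sequents and each block has exactly one member.

For DL2, ordinary hypersequents have the same meaning as in [1]. For the other logics, $A\vdash B$ still means $[\![A]\!]\le[\![B]\!]$. The sequents of [1] are therefore expressed by joining each side with the connective that interprets its commas.

A *rule* is a schema without side conditions, built with the operations above from metavariables for formulas, blocks, structures and possibly empty side hypersequents. A calculus is *finite* if it has finitely many rules. A rule is:

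- *sound* if each instance preserves truth under each valuation;
- *invertible* if, under each valuation, its conclusion implies all its premises;
- *analytic* if every metavariable and every formula expression of a premise occurs within the conclusion.

Neither cut nor cancellation is analytic.

### 4.2 The rules

The structural rules are as follows.

$$\frac{}{\mathcal G\mid\Gamma\vdash\Gamma}\,(\mathrm{init})\qquad
\frac{\mathcal G}{\mathcal G\mid\mathcal H}\,(\mathrm{EW})\qquad
\frac{\mathcal G\mid\mathcal H\mid\mathcal H}{\mathcal G\mid\mathcal H}\,(\mathrm{EC})\qquad
\frac{\mathcal G\mid\Gamma\vdash\Delta}{\mathcal G\mid\Gamma,\Sigma\vdash\Delta}\,(\mathrm W)$$

$$\frac{\mathcal G\mid\Gamma_1\vdash\Delta_1\qquad\mathcal G\mid\Gamma_2\rhd\Delta_2}{\mathcal G\mid\Gamma_1,\Gamma_2\rhd\Delta_1,\Delta_2}\,(\mathrm{MIX})\qquad
\frac{\mathcal G\mid\Gamma_1,\Gamma_2\vdash\Delta_1,\Delta_2}{\mathcal G\mid\Gamma_1\vdash\Delta_1\mid\Gamma_2\rhd\Delta_2}\,(\mathrm{SPLIT})$$

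$$\frac{\mathcal G\mid\Gamma_1\vdash\Delta_1\qquad\mathcal G\mid\Gamma_2\vdash\Delta_2}{\mathcal G\mid\Gamma_1\Gamma_2,\Delta_1\Delta_2\vdash\Gamma_1\Delta_2,\Delta_1\Gamma_2}\,(\mathrm{MIX}^\times)\qquad
\frac{\mathcal G\mid\Gamma_1\Delta_2,\Delta_1\Gamma_2\rhd\Gamma_1\Gamma_2,\Delta_1\Delta_2}{\mathcal G\mid\Gamma_1\vdash\Delta_1\mid\Gamma_2\rhd\Delta_2}\,(\mathrm{SPLIT}^\times)$$

Let $\mathsf S$ consist of these rules with $\rhd$ read as $\vdash$. Let $\mathsf S^{>}$ consist of both readings, together with
$$\frac{\mathcal G\mid{}\vdash\langle\rangle}{\mathcal G}\,(\mathrm{NT}).$$

The calculus $\mathsf{GDL2}$ consists of $\mathsf S$ and the logical rules of Table 1. For each formula $F$ in the table, the left rule concludes $\Gamma,\pi F\vdash\Delta$ and the right rule concludes $\Gamma\vdash\pi F,\Delta$. Every premise and conclusion carries a side hypersequent $\mathcal G$.

| $F$ | Premises of the left rule | Premises of the right rule |
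|---|---|---|
| $\top$ | $\Gamma\vdash\Delta$ | $\Gamma\vdash\Delta$ |
| $\mathsf I$ | $\Gamma,\pi\vdash\Delta$ | $\Gamma\vdash\pi,\Delta$ |
| $A\odot B$ | $\Gamma,\pi A,\pi B\vdash\Delta$ | $\Gamma\vdash\pi A,\pi B,\Delta$ |
| $A\oplus B$ | $\Gamma,\pi AB\vdash\Delta$ | $\Gamma\vdash\pi AB,\Delta$ |
| $A\wedge B$ | $\Gamma,\pi A\vdash\Delta\mid\Gamma,\pi B\vdash\Delta$ | $\Gamma\vdash\pi A,\Delta$ and $\Gamma\vdash\pi B,\Delta$ |
| $A\vee B$ | $\Gamma,\pi A\vdash\Delta$ and $\Gamma,\pi B\vdash\Delta$ | $\Gamma\vdash\pi A,\Delta\mid\Gamma\vdash\pi B,\Delta$ |
| $A\Rightarrow B$ | $\Gamma\vdash\Delta\mid\Gamma,\pi B\vdash\pi A,\Delta$ | $\Gamma\vdash\Delta$ and $\Gamma,\pi A\vdash\pi B,\Delta$ |

*Table 1: Logical rules of $\mathsf{GDL2}$.*

For instance, the logical rules reduce Example 1.1 to the sequent $S=(pp,qq\vdash pq,pq)$. From the axiom $p,q\vdash q,p$, the rule (SPLIT) gives $p\vdash q\mid q\vdash p$. Applying (MIX$^\times$) to two copies of this gives $S\mid q\vdash p$. The same step on the other component gives $S\mid S$, and (EC) gives $S$.

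### 4.3 Summary of results

**Theorem 4.1 (Completeness of DL2).** The finite calculus $\mathsf{GDL2}$ is sound and analytic. Every valid DL2 hypersequent $\mathcal H$ without strict sequents has a $\mathsf{GDL2}$ derivation containing only subformulas of $\mathcal H$.

**Theorem 4.2 (Completeness of semialgebraic logics).** For every semialgebraic logic, $\mathsf S^{>}$ extends to a finite, sound and analytic calculus in which every valid hypersequent $\mathcal H$ has a derivation containing only subformulas of $\mathcal H$.

For the lower bound, let $n\ge2$ and multiply an array of variables by rows and by columns, bracketing to the left:
$$R_n=\bigoplus_{i=1}^n\Big(\bigoplus_{j=1}^np_{ij}\Big),\qquad C_n=\bigoplus_{j=1}^n\Big(\bigoplus_{i=1}^np_{ij}\Big).$$
The sequent $R_n\vdash C_n$ is valid in DL2. Let $\mathcal F_n$ be its set of subformulas.

Members of $\mathcal F_n$, variables and constants have *degree* 1. Any other formula $A\oplus B$ has degree $\deg A+\deg B$. For the remaining binary connectives the degree is $\max(\deg A,\deg B)$. The degree of a block is the sum of the degrees of its members.

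**Theorem 4.3 (Long products are necessary).** For every finite calculus whose rules are sound for DL2, analytic or not, there is $c>0$ such that, for all $n\ge2$, every derivation of $R_n\vdash C_n$ contains a block of degree at least $cn$.

Table 2 compares our results with those of [1].

| Logic | Calculus in [1] | This paper |
|---|---|---|
| DL2 | sound and weakly complete, without $\oplus$ | cut-free and complete, all connectives |
| STL$_\infty$ | sound and weakly complete, without $\neg$ | cut-free and complete, all connectives |
| product | no rules for $\oplus$ | cut-free and complete, all connectives |
| Yager$_r$ | unknown | cut-free and complete, all connectives, for rational $r$ |
| STL$_\nu$ | unknown | no effective sound and complete calculus, for all but countably many $\nu$ |

*Table 2: Proof-theoretic properties of the propositional logics.*

## 5 Algebraic properties: orderings without cancellation

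Fix a finite set $X$ of variables. Atomic structures over $X$ are the elements of $\mathbb N[X]$. A *pair* $a=(u,v)\in\mathbb N[X]^2$ represents the polynomial $\hat a=u-v$, but we do not identify pairs that represent the same polynomial. Pairs are added componentwise, and
$$-(u,v)=(v,u),\qquad (u,v)(u',v')=(uu'+vv',\ uv'+vu').$$
We identify $u\in\mathbb N[X]$ with $(u,0)$.

**Definition 5.1 (Sign system).** A *sign system* consists of sets of pairs $P\neq\emptyset$ and $N$ satisfying the following.

- **(P1)** $(u,u+v)\notin P$ for all $u,v\in\mathbb N[X]$.
- **(P2)** If $a,b\in P$, then $a+b\in P$ and $ab\in P$.
- **(P3)** If $a+b\in P$, then $a\in P$ or $b\in P$.
- **(P4)** If $ab\in P$, then $a\in P$ or $-b\in P$.
- **(N1)** If $a+b\in N$, then $a\in P$ or $b\in N$.
- **(N2)** If $a\in P$ and $b\in N$, then $a+b\in P$ and $ab\in N$.

One should read $P$ as "positive" and $N$ as "non-negative". The difficulty is that $a\in P$ need not imply $a+(v,v)\in P$.

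**Theorem 5.2.** Let $(P,N)$ be a sign system, and let $P_0\subseteq P$ and $N_0\subseteq N$ be finite. Then some $x\in[0,\infty)^X$ satisfies $\hat a(x)>0$ for all $a\in P_0$ and $\hat b(x)\ge0$ for all $b\in N_0$.

We need two lemmas. The second is the standard description of the non-negative part of a toric variety (cf. [12]).

**Lemma 5.3.** Let $Q$ be a subset of a commutative ring that contains 1, omits 0 and satisfies (P2)–(P4). Then $Q=\{f:h(f)>0\}$ for some homomorphism $h$ into an ordered field.

*Proof.* Let $T=\{f:-f\notin Q\}$. It omits $-1$, and is closed under sums and products by (P3) and (P4). By (P2), $f$ and $-f$ cannot both lie in $Q$. So one of them lies in $T$, and $f^2\in T$. If $a\notin T$ and $-b\notin T$, then $-ab\in Q$ by (P2), so $ab\notin T$. Now apply (B2). ∎

**Lemma 5.4.** Let $\ell_1,\dots,\ell_s$ be Laurent monomials in $X$. Suppose that $y\in[0,\infty)^s$ satisfies every polynomial relation over $\mathbb Q$ that the $\ell_j$ satisfy. Then $y$ is a limit of points $(\ell_1(x),\dots,\ell_s(x))$ with $x\in(0,\infty)^X$.

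*Proof.* Let $e_j$ be the exponent vector of $\ell_j$, and let $J=\{j:y_j>0\}$. Each integer relation $\sum c_je_j=0$ gives
$$\prod_{c_j>0}y_j^{c_j}=\prod_{c_j<0}y_j^{-c_j}.$$
If the relation is supported on $J$, then $\sum_{j\in J} c_j\log y_j=0$. Integer relations span the real ones, so some $\xi$ satisfies $\xi\cdot e_j=\log y_j$ for all $j\in J$.

If the coefficients outside $J$ were non-negative and not all zero, only the left product would vanish. So (B4) supplies a vector $\eta$. Take $x=\exp(\xi-t\eta)$, coordinatewise, and let $t\to\infty$. ∎

*Proof of Theorem 5.2.* By (P1), $-v\notin P$ for every $v\in\mathbb N[X]$. Hence (P4) gives
$$av\in P\ \Longrightarrow\ a\in P.\tag{1}$$
Choose $(u,v)\in P$. Then $u\in P$ by (P3), and $1\in P$ by (1).

**Step 1: variables of weight zero.** Let $Z=X\setminus P$. If a monomial $m$ contains a variable of $Z$, then $m\notin P$ by (1), and also $-m\notin P$. By (P3) and (N1), we can delete $m$ from either side of a pair without leaving $P$ or $N$.

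Delete all such monomials from the pairs in $P_0$ and $N_0$, assign 0 to the variables of $Z$, and restrict the sign system to $X\setminus Z$. We may thus assume $X\subseteq P$. By (P2), every non-zero $v\in\mathbb N[X]$ now lies in $P$, and
$$a\in P\iff va\in P\qquad(0\ne v\in\mathbb N[X]).\tag{2}$$

**Step 2: removing $N_0$.** If $b\in N$, then $-b\notin P$. Otherwise (N2) would give $(-b)+b\in P$, contradicting (P1).

Suppose first that $(c,c)\in N$ for some $c\neq0$. For $a\in P$ and $0\ne v\in\mathbb N[X]$, both parts of (N2) give
$$c\,(a+(v,v))=ca+v\,(c,c)\in P.$$
So $a+(v,v)\in P$ by (2). Conversely, $a+(v,v)\in P$ implies $a\in P$ by (P3) and (P1). Membership of $a$ in $P$ therefore depends only on $\hat a$.

Apply Lemma 5.3 to $\{\hat a:a\in P\}\subseteq\mathbb Z[X]$. The resulting homomorphism is positive on $X$ and on the polynomials represented in $P_0$. It is non-negative on those represented in $N_0$. In this case (B1) finishes the proof.

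Suppose now that $N$ contains no such $(c,c)$, and let $b=(u,v)\in N_0$. If $v=0$, then $\hat b\ge0$ holds automatically and we discard $b$. Otherwise $u\ne0$, since $-b\notin P$. By (N2),
$$(u+v)\,b=(u^2,v^2)+(uv,uv)\in N.$$
Hence $(u^2,v^2)\in P$ by (N1). On the non-negative orthant $u^2>v^2$ implies $u\ge v$, so we add this pair to $P_0$ and discard $b$. We may thus assume $N_0=\emptyset$.

**Step 3: fractions.** Let $K\subseteq\mathbb Q(X)$ consist of the fractions $u/v$ with $u,v\in\mathbb N[X]$ and $v\neq0$. Extend $P$ to pairs over $K$ by clearing denominators. By (2) this is well defined, and (P1)–(P4) and (2) hold over $K$.

Write $s\succ t$ for $(s,t)\in P$. By (P3) and (P1),
$$r\succ s+t\ \Longrightarrow\ r\succ s.\tag{3}$$
The relation $\succ$ is also transitive. Indeed, $r\succ s\succ t$ gives $(r,t)+(s,s)\in P$, and hence $r\succ t$. We distinguish two cases.

**Step 4: the case $2\not\succ1$.** Let $U=\{s\in K:1\succ s\}$. It omits 1 by (P1). It is closed under products: it contains 0, and for $s,t\in U$ with $s\neq0$ we have $1\succ s\succ st$.

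For non-zero $s\in U$, (P2) gives
$$(1,s)^2=(1+s^2,\,2s)=(1,\tfrac32s)+(s^2,\tfrac12s)\in P.$$
If the last summand were in $P$, we would have $1\succ s\succ\frac12$, and so $2\succ1$. Therefore $\frac32s\in U$. Iterating and using (3), we see that $U$ is closed under multiplication by positive integers.

Let $(u,v)\in P_0$. By (P1), $u\ne0$. Write $u=\gamma_1+\dots+\gamma_k$ as a sum of monomials, with repetitions. Since $v/u\in U$, also $kv/u\in U$. Thus
$$\sum_i(\gamma_i,v)=(u,kv)\in P.$$
By (P3), some monomial $\gamma$ of $u$ satisfies $\gamma\succ v$. By (3), $\delta/\gamma\in U$ for every monomial $\delta$ of $v$.

Collect these Laurent monomials $\delta/\gamma$ over all pairs in $P_0$. No non-empty product of them equals 1, since all such products lie in $U$. By (B4) with $J=\emptyset$, they all tend to 0 along some curve $x=\exp(-t\eta)$. For large $t$, every pair in $P_0$ then satisfies $u(x)\ge\gamma(x)>v(x)$.

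**Step 5: the case $2\succ1$.** Let $B$ be the set of $f\in\mathbb Q(X)$ such that $k+f$ and $k-f$ lie in $K$ for some positive integer $k$. For such $k$ put $f_k=(k+f,\,k-f)$. Direct calculation gives
$$-f_k=(-f)_k,\qquad f_k+g_l=(f+g)_{k+l},\qquad f_k\,g_l=2\,(fg)_{kl}.\tag{4}$$
In particular, $B$ is a ring containing $\mathbb Q$.

Whether $f_k\in P$ does not depend on the admissible $k$. For $l>k$ we have $f_l=f_k+(l-k,l-k)$, so $f_l\in P$ implies $f_k\in P$. In the other direction, $(2,1)\in P$ and
$$(2,1)\,f_k=f_{3k},$$
so $f_k\in P$ implies $f_{3^jk}\in P$ for all $j$.

By (4), the set $Q=\{f\in B:f_k\in P\}$ satisfies (P2)–(P4). It contains 1 and omits 0. Let $h$ be the homomorphism given by Lemma 5.3, and extend it to the subring
$$B'=\{f/g: f,g\in B,\ h(g)\ne0\}\subseteq\mathbb Q(X).$$

Let $a=(u,v)\in P_0$ and $z=u+v$. Then $(\hat a/z)_1=(2u/z,\,2v/z)\in P$, so $h(\hat a/z)>0$. For each monomial $m$ of $z$ we have $m/z\in B$. Moreover $(-m/z)_1\notin P$ by (P1), so $h(m/z)\ge0$.

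The fractions $m/z$, counted with multiplicity, sum to 1. Hence $h(\gamma/z)>0$ for some monomial $\gamma$ of $z$. The Laurent monomials $m/\gamma$ therefore lie in $B'$ and have non-negative images under $h$. Their integer linear combination $\hat a/\gamma$ has a positive image.

List these Laurent monomials, over all $a\in P_0$, as $\ell=(\ell_1,\dots,\ell_s)$. Write $\hat a/\gamma=\lambda_a(\ell)$ with $\lambda_a$ linear. The relations among the $\ell_j$ form a finitely generated ideal $I\subseteq\mathbb Q[y_1,\dots,y_s]$. The point $h(\ell)$ is a non-negative zero of $I$ at which every $\lambda_a$ is positive. By (B1), a real point has the same properties. By Lemma 5.4, some $x\in(0,\infty)^X$ satisfies $\lambda_a(\ell(x))>0$ for all $a\in P_0$. Hence $\hat a(x)>0$ for all $a\in P_0$. ∎

## 6 Proof-theoretic properties

### 6.1 The structural rules

**Lemma 6.1.** The rules of $\mathsf S^{>}$ are analytic, and are sound for every semialgebraic logic.

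*Proof.* Analyticity holds by inspection. Put $d_i=w(\Gamma_i)-w(\Delta_i)$. The conclusions of (MIX) and (MIX$^\times$) compare $d_1+d_2$ and $d_1d_2$ with 0, so they follow from the premises.

Suppose that the conclusion of a split rule is false. Then $d_1<0$ and $d_2\le0$, with $d_2<0$ if $\rhd$ is $\vdash$. Thus $d_1+d_2<0$ and $-d_1d_2\le0$, with $-d_1d_2<0$ if $\rhd$ is $\vdash$. In each case the premise is false.

The remaining rules are immediate, since weights are non-negative and $0<1$. ∎

**Theorem 6.2 (Atomic completeness).** Let $\mathcal H$ be an atomic hypersequent that is true for all non-negative weights of its variables. Then $\mathcal H$ has an atomic derivation in $\mathsf S^{>}$ that uses only its own variables. If $\mathcal H$ has no strict sequents, it has such a derivation in $\mathsf S$.

*Proof.* If $\mathcal H$ has no strict sequents, we work in $\mathsf S$ with non-strict sequents only. Otherwise we work in $\mathsf S^{>}$, and by (NT) we may assume that $\mathcal H$ has a non-strict component. In both cases, all sequents and derivations below are atomic over the variables of $\mathcal H$.

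Suppose that $\mathcal H$ is not derivable. Call a set of sequents *unprovable* if no hypersequent with all its components in that set is derivable. The components of $\mathcal H$ form an unprovable set, by (EC) and (EW). Extend it to a maximal unprovable set $M$.

For each $S\notin M$, maximality and (EC) give a derivable $\mathcal G\mid S$ with all components of $\mathcal G$ in $M$. Finitely many such side hypersequents can be made equal by (EW). It follows that (init), (W) and the mix and split rules have this property: if all displayed sequents of the conclusion lie in $M$, so does the displayed sequent of some premise. Define
$$P=\{(u,v):(v\vdash u)\in M\},\qquad N=\{(u,v):(v\Vdash u)\in M\}.$$
Then $P\ne\emptyset$, and the rules give the axioms of a sign system:

- (init) and (W) give (P1);
- the non-strict (SPLIT) and (SPLIT$^\times$) give (P2);
- the non-strict (MIX) gives (P3);
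- (MIX$^\times$) gives (P4), with $a=(\Delta_1,\Gamma_1)$ and $b=(\Gamma_2,\Delta_2)$;
- the strict (MIX) gives (N1), and the two strict split rules give (N2).

When we work in $\mathsf S$, the set $N$ is empty and the last two axioms are vacuous. Theorem 5.2 now provides non-negative weights that falsify every component of $\mathcal H$, a contradiction. ∎

### 6.2 Completeness of DL2

*Proof of Theorem 4.1.* The rules of Table 1 are analytic. They are sound and invertible because multiplication by $w(\pi)\ge0$ distributes over sums, maxima and minima. For example, writing expressions for their weights,
$$\Gamma+\pi\max(B-A,0)\ge\Delta\iff\Gamma\ge\Delta\ \text{ or }\ \Gamma+\pi B\ge\pi A+\Delta,$$
$$\Gamma\ge\pi\max(B-A,0)+\Delta\iff\Gamma\ge\Delta\ \text{ and }\ \Gamma+\pi A\ge\pi B+\Delta.$$

Measure a block by its number of occurrences of connectives, including constants. Measure a sequent by the multiset of the measures of its blocks, and a hypersequent by the multiset of the measures of its sequents. In the well-founded multiset order, each premise in Table 1 is smaller than the conclusion.

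Applying these rules backwards therefore reduces a valid $\mathcal H$ to finitely many valid atomic hypersequents, using only subformulas of $\mathcal H$. Theorem 6.2 derives each of them. ∎

**Remark 6.3 (Comparisons).** In [1], the comparisons $r_1\le r_2$ and $r_1=r_2$ have weights $\max(r_1-r_2,0)$ and $|r_1-r_2|$. Theorem 4.1 covers them by translation when $r_1,r_2$ are integer polynomials in real unknowns. Write each unknown as the difference of two fresh variables. Then $r_1-r_2=w(A)-w(B)$ for formulas $A,B$ built with $\top,\mathsf I,\odot,\oplus$. The two comparisons become $B\Rightarrow A$ and $(B\Rightarrow A)\odot(A\Rightarrow B)$.

### 6.3 Completeness of semialgebraic logics

A general connective, such as one defined by roots, need not be a case distinction between polynomials. We therefore remove all occurrences of a formula from a sequent together. We first lower the multiplicity with which it occurs in blocks, and then apply quantifier elimination in bounded degree.

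Write an integer polynomial as $q=q^+-q^-$, where $q^\pm$ have non-negative coefficients. Structures can be substituted for its variables, reading addition as the comma. We write $[q\rhd0]$ for the resulting sequent $q^+\rhd q^-$. It says $q\ge0$ or $q>0$, according to the turnstile.

Any semialgebraic condition on weights is a conjunction of non-empty disjunctions of such inequalities. It is thus expressed by finitely many hypersequents, which we call its *clauses*.

*Proof of Theorem 4.2.* Let $f:D^k\to D$ be a connective. Its graph is described by the signs of finitely many integer polynomials $g(y,t)$. For each $y\in D^k$, some $g(y,\cdot)$ is a non-zero polynomial with root $f(y)$. Otherwise all the signs would be constant for $t$ near $f(y)$, and the graph would contain a vertical interval.

Take all truncations of these polynomials that have positive degree in $t$. Multiply them by powers of $t$ to reach a common degree $d\ge1$. This gives polynomials $\mu_1,\dots,\mu_s$, with leading coefficients $c_j(y)$, such that
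$$\text{for each }y\in D^k\text{ some }j\text{ has }c_j(y)\neq0\text{ and }\mu_j(y,f(y))=0.\tag{5}$$
Put $\rho_j=c_j^2t^d-c_j\mu_j$, which has degree less than $d$ in $t$. Let $\alpha=f(A_1,\dots,A_k)$. In the rules below, $c_j,\mu_j,\rho_j$ are evaluated at $(A_1,\dots,A_k,\alpha)$. Each rule comes in one version for each turnstile.

**The rule (RED$_f$).** Its conclusion is
$$\mathcal G\mid\Gamma,\Sigma\alpha^d\rhd\Delta,\Pi\alpha^d.$$
For each $j$ it has the premise
$$\mathcal G\mid[-c_j^2\vdash0]\mid[\mu_j\Vdash0]\mid[-\mu_j\Vdash0]\mid[\,c_j^2(\Gamma-\Delta)+\rho_j(\Sigma-\Pi)\rhd0\,].$$
The first three displayed sequents are all false exactly when $c_j\ne0$ and $\mu_j=0$. In that case $\rho_j=c_j^2\alpha^d$, so the fourth is equivalent to the displayed sequent of the conclusion. By (5), the rule is sound and invertible.

**The rule (ELIM$_f$).** Its conclusion is
$$\mathcal G\mid\Gamma_0,\Gamma_1\alpha,\dots,\Gamma_d\alpha^d\ \rhd\ \Delta_0,\Delta_1\alpha,\dots,\Delta_d\alpha^d.$$
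By (B1), the truth of the displayed sequent is a semialgebraic condition on the weights of the $A_i$, $\Gamma_i$ and $\Delta_i$. The rule has a premise $\mathcal G\mid\mathcal C$ for each clause $\mathcal C$ of this condition. It is sound and invertible by construction.

**The rule (DOM).** Let $S$ be $\Gamma,\pi A\rhd\Delta$ or $\Gamma\rhd\pi A,\Delta$. The conclusion is $\mathcal G\mid S$. There is a premise $\mathcal G\mid S\mid\mathcal C$ for each clause $\mathcal C$ of the condition $w(A)\notin D$. Every valuation falsifies one of these clauses, so the rule is sound.

These are finitely many analytic rules. We add them to $\mathsf S^{>}$, and prove completeness by induction on the number of non-variable subformulas of a valid $\mathcal H$.

If $\mathcal H$ is atomic, apply (DOM) backwards once for each variable, on every branch. Each resulting hypersequent is true for all non-negative weights. Indeed, if all weights lie in $D$, then $\mathcal H$ is true. Otherwise the clause added for a variable with weight outside $D$ is true. So Theorem 6.2 applies.

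If $\mathcal H$ is not atomic, choose a largest non-variable formula $\alpha=f(A_1,\dots,A_k)$ in it. The *rank* of a sequent is the greatest multiplicity of $\alpha$ in one of its blocks.

To a sequent of rank $m>d$, apply (RED$_f$) backwards, letting $\Sigma\alpha^d$ and $\Pi\alpha^d$ consist of the blocks of multiplicity $m$. In each premise, the sequent is replaced by sequents of rank less than $m$. By the multiset order, finitely many such steps make all ranks at most $d$.

Next apply (ELIM$_f$) backwards to each sequent of positive rank, choosing the $\Gamma_i$ and $\Delta_i$ free of $\alpha$. The resulting hypersequents are valid and contain only subformulas of $\mathcal H$. By the choice of $\alpha$, they no longer have $\alpha$ as a subformula. The induction hypothesis applies to them. ∎

**Corollary 6.4 (Admissibility of cut).** Every sound rule is admissible in the calculi of Theorem 4.2, and also in $\mathsf{GDL2}$ if it involves no strict sequents. This includes
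$$\frac{\mathcal G\mid\Gamma_1,\pi\vdash\Delta_1\qquad\mathcal G\mid\Gamma_2\vdash\pi,\Delta_2}{\mathcal G\mid\Gamma_1,\Gamma_2\vdash\Delta_1,\Delta_2}
\qquad\text{and}\qquad
\frac{\mathcal G\mid\Gamma,\pi\vdash\pi,\Delta}{\mathcal G\mid\Gamma\vdash\Delta}.$$

*Proof.* Derivable premises are valid, so the conclusion is valid and hence derivable. ∎

## 7 Negative results

### 7.1 The earlier calculus for DL2

**Counterexample 7.1.** The DL2 calculus as printed in [1, Sect. 8.3] does not derive the valid sequent $p,\ p\Rightarrow q\vdash q$.

*Proof.* Reinterpret every implication as having weight 0. The rules that do not mention implication remain sound. Each of the two implication rules has, as one premise, its conclusion with the principal formula deleted. So these rules remain sound too. Under this interpretation the sequent fails at $w(p)=0$, $w(q)=1$. ∎

This defect can be repaired within ordinary hypersequents, using the rules of [16]. We next show that $\oplus$ cannot be accommodated in the same way.

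### 7.2 The degree lower bound

We construct a sign function that behaves like a real valuation in low degree, but makes $C_n$ heavier than $R_n$. Introduce an indeterminate $y_A$ for each $A\in\mathcal F_n$.

**Lemma 7.2.** Let $L\ge2$ and $3L<n$. There is a map $\sigma$ from the integer polynomials in the $y_A$ of degree at most $L$ to $\{-1,0,1\}$ with the following properties.

- **(S1)** $\sigma(-f)=-\sigma(f)$. If $\sigma(f),\sigma(g)\ge0$, then $\sigma(f+g)=\max(\sigma(f),\sigma(g))$.
- **(S2)** $\sigma(fg)=\sigma(f)\sigma(g)$ whenever $\deg f+\deg g\le L$.
- **(S3)** $\sigma(1)=\sigma(y_A)=1$, and $\sigma(y_{A\oplus B}-y_Ay_B)=0$ whenever $A\oplus B\in\mathcal F_n$.
- **(S4)** $\sigma(y_{C_n}-y_{R_n})=1$.

*Proof.* The *support* of $A\in\mathcal F_n$ is the set of cells $(i,j)$ such that $p_{ij}$ occurs in $A$. Call the non-variable subformulas of $R_n$ *row formulas*, and those of $C_n$ *column formulas*. These classes are disjoint. The support of a row formula lies inside one row or is a union of full rows. The same holds for column formulas and columns.

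The *image* of a monomial in the $y_A$ is obtained by replacing each $y_A$ by the product of the variables of $A$. For a monomial $m$ and a cell $c$, let $\theta_c(m)$ count, with multiplicity, the factors $y_A$ of $m$ such that $A$ is a column formula whose support contains $c$.

A cell is *good* for a family of monomials if neither its row nor its column contains the whole support of any of their factors. Each factor excludes at most one row and one column. A good cell therefore exists if the degrees of the monomials sum to at most $3L$.

Let $m,m'$ have degree at most $L$ and the same image. We claim that
$$\omega(m,m')=\theta_c(m)-\theta_c(m')$$
is independent of the cell $c$ that is good for $m,m'$.

Along a good column, only supports that are unions of full columns contribute, so the difference is constant. Similarly, the corresponding difference for row formulas is constant along a good row. At a good cell the two differences sum to zero, because the images agree and no factor is the variable of that cell. The good cells form a product of a set of rows and a set of columns, so the claim follows.

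Evaluating at a common good cell gives the following identities, whenever the values of $\omega$ in them are defined:
$$\omega(m,m'')=\omega(m,m')+\omega(m',m''),\qquad \omega(m_1m_2,m_1'm_2')=\omega(m_1,m_1')+\omega(m_2,m_2'),\tag{6}$$
$$\omega(y_{A\oplus B},\,y_Ay_B)=0,\qquad\omega(y_{C_n},y_{R_n})=1.\tag{7}$$

For each image $\mu$, fix a monomial $m_\mu$ of least degree with that image. For $f=\sum_mf_m\,m$ of degree at most $L$, define
$$\Phi(f)=\sum_\mu F_\mu\,\mu\ \in\ \mathbb Z[p][[\varepsilon]],\qquad F_\mu=\sum_{m\text{ with image }\mu}f_m\,(1+\varepsilon)^{\omega(m,m_\mu)}.$$
Order $\mathbb Z[p]$ by evaluation at a positive point with algebraically independent coordinates. Order $\mathbb Z[p][[\varepsilon]]$ by the lowest non-zero coefficient. Let $\sigma(f)$ be the sign of $\Phi(f)$. Since $\Phi$ is additive, (S1) holds. Properties (S3) and (S4) follow from the definition, (6) and (7).

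For (S2), write $\Phi(g)=\sum_{\mu'}G_{\mu'}\mu'$. Below, $\mu$ and $\mu'$ range over the images of the monomials of $f$ and $g$. The choice of least degree ensures $\deg(m_\mu m_{\mu'})\le L$. By (6),
$$\Phi(fg)=\sum_{\mu,\mu'}F_\mu G_{\mu'}\,(1+\varepsilon)^{\omega(m_\mu m_{\mu'},\,m_{\mu\mu'})}\,\mu\mu'.$$
If $\Phi(f)=0$, then every $F_\mu$ vanishes and $\Phi(fg)=0$. The same holds if $\Phi(g)=0$.

Otherwise, let $a$ and $b$ be the orders of $\Phi(f)$ and $\Phi(g)$ in $\varepsilon$. Then $\varepsilon^a$ divides every $F_\mu$, and $\varepsilon^b$ divides every $G_{\mu'}$. Hence
$$\Phi(fg)\equiv\Phi(f)\Phi(g)\pmod{\varepsilon^{a+b+1}},$$
which proves (S2). ∎

*Proof of Theorem 4.3.* **The constant.** Consider a rule, and give weights $u_1,\dots,u_k$ to its formula, block and structure metavariables. The weight of each expression in the rule is computed from $u$ by ring operations and finitely many sign tests, one for each $\wedge$, $\vee$ or $\Rightarrow$.

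Let $E\subseteq\mathbb Z[u]$ be a finite set that contains the $u_i$ and, for every outcome of the tests:

- the polynomials giving the weights of all expressions;
- the differences that are tested;
- the difference between the two sides of each sequent.

For each assignment of signs to $E$ that no real point attains, fix an identity as in (B3). Choose an integer $\kappa\ge1$ that bounds, over all rules, the sizes of the expressions, the degrees of the members of $E$, and the degrees of the summands in these identities.

Suppose that a derivation of $R_n\vdash C_n$ has maximal block degree $d$, and that $6\kappa d<n$. We derive a contradiction, which proves the theorem with $c=1/(6\kappa)$.

**The interpretation.** Take $\sigma$ from Lemma 7.2 with $L=2\kappa d$. Write $f\approx g$ if $\sigma(f-g)=0$. By (S1), this is an equivalence relation that respects signs, sums and differences. By (S2), it also respects products of two polynomials of degree at most $\kappa d$.

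To each formula $A$ of degree at most $\kappa d$ we assign a polynomial $\tau(A)$. Put $\tau(A)=y_A$ for $A\in\mathcal F_n$, and $\tau(A)=0$ for the other variables. For all remaining formulas follow Definition 2.2, using $\sigma$ to decide maxima and minima. Extend $\tau$ to blocks and structures by products and sums.

By induction, $\tau$ does not increase degrees and its values have non-negative sign. By (S3), $\tau(A\oplus B)\approx\tau(A)\tau(B)$ holds in all cases.

Call $\Gamma\vdash\Delta$ *accepted* if $\sigma(\tau(\Gamma)-\tau(\Delta))\ge0$, and $\Gamma\Vdash\Delta$ accepted if this sign is 1. A hypersequent is accepted if one of its components is. By (S4), $R_n\vdash C_n$ is not accepted. It remains to show that every inference in the derivation preserves acceptance.

**Preservation.** Fix an inference. A metavariable may be invisible in it, because each of its occurrences is multiplied by an empty structure. If its value is not itself the empty structure, replace that value by $\top$. This does not change the inference. All formulas and blocks in the values of the metavariables now have degree at most $d$. Let $f=(f_1,\dots,f_k)$ be the images of these values under $\tau$.

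The sign assignment $q\mapsto\sigma(q(f))$ on $E$ is attained at a real point $u$. Otherwise, substitute $f$ into the chosen identity. By (S2), its summand $\pi_0$ has sign 1, each $s_l^2\pi_l$ has non-negative sign, and each $t_jh_j$ has sign 0. Then (S1) gives $\sigma(0)=1$, which is impossible. Since $\sigma(f_i)\ge0$, we also have $u_i\ge0$.

By induction on an expression of the rule, there is $q\in E$ such that its weight at $u$ is $q(u)$ and its instance has $\tau$-value $\approx q(f)$. Sums and products are handled by the properties of $\approx$. Each test has the same outcome in both computations, because the tested difference belongs to $E$. Consequently, a displayed sequent of the inference is accepted exactly when the corresponding sequent of the rule is true at $u$.

Now instantiate the metavariables by distinct variables of weights $u_i$. Instantiate each side hypersequent by a true or a false sequent, according to whether its value in the inference is accepted. (A false sequent is ${}\vdash p$, for a fresh $p$ of weight 1.) If the premises of the original inference are accepted, the premises of this instance are true. By soundness its conclusion is true, so the original conclusion is accepted. ∎

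**Corollary 7.3.** No finite calculus of sound rules on ordinary hypersequents derives every valid DL2 sequent using only subformulas of that sequent. This remains true if derivations may also substitute those subformulas into arbitrary $\oplus$-free formulas, or into formulas from a fixed finite set.

*Proof.* In each case, the degrees in the derivations of $R_n\vdash C_n$ would be bounded independently of $n$. ∎

### 7.3 STL$_\nu$

The conjunctions of STL$_\nu$ involve exponentials, so Theorem 4.2 does not apply to them. Affeldt et al. doubt that this logic has a Gentzen calculus. We show that for most parameters it has no effective complete one.

We use three consequences of the definition in [1, 19]. Negation is $x\mapsto-x$, and all connectives are positively homogeneous. For $x>0$ and $h\ge0$, the symmetric binary conjunction is
$$f_\nu(x,x+h)=x+\frac{h}{1+e^{\nu h/x}}=x+\frac h2-\frac{\nu h^2}{4x}+O(h^3).$$
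Finally, the conjunction of $a$ copies of $1$ and $b$ copies of $-1$, where $a,b\ge1$, is
$$-G\big(\tfrac ab\,e^{-2\nu}\big),\qquad G(s)=\frac{1+e^{-2}s}{1+s}.$$

**Proposition 7.4.** Let $V_\nu$ be the set of valid STL$_\nu$ hypersequents whose components have the form $A\vdash B$, read as $[\![A]\!]\le[\![B]\!]$. Here formulas are built from variables, negation and conjunctions of all arities. The sets $V_\nu$, for $\nu>0$, are pairwise distinct. Hence $V_\nu$ is recursively enumerable for at most countably many $\nu$.

*Proof.* Suppose $V_\nu=V_{\nu'}$ with $\nu'\le\nu$, and put $k=e^{2(\nu-\nu')}\ge1$. Let $A,B$ be formulas in one variable $p$. By homogeneity, $p\vdash\neg p\mid A\vdash B$ is valid exactly when $[\![A]\!]\le[\![B]\!]$ at $p=1$. So the values at $p=1$ are ordered in the same way for $\nu$ and $\nu'$.

Define a Möbius map $\psi$ by $\psi(G(s))=G(ks)$. It restricts to an increasing bijection of $(e^{-2},1)$. The numbers $x=G(\frac abe^{-2\nu})$ are dense in this interval. Each is the value for $\nu$ of a formula whose value for $\nu'$ is $\psi(x)$. Thus, for $x,y,z$ in this dense set,
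$$f_\nu(x,y)\le z\iff f_{\nu'}(\psi(x),\psi(y))\le\psi(z).$$
Both conjunctions take values between their positive arguments. By density and continuity, $\psi(f_\nu(x,y))=f_{\nu'}(\psi(x),\psi(y))$ throughout the interval.

Put $y=x+h$ and compare the coefficients of $h^2$. This gives an identity of rational functions,
$$\frac\nu x=\nu'\,\frac{\psi'(x)}{\psi(x)}-\frac{\psi''(x)}{2\psi'(x)}.$$
The right side can have a pole at 0 only if $\psi(0)\in\{0,\infty\}$. Since $\psi(0)=G(-ke^2)$, this means $k\in\{1,e^{-2}\}$. Hence $k=1$ and $\nu=\nu'$. ∎

## 8 Related work

The rules (MIX) and (SPLIT), and the shape of our rules for the piecewise linear connectives, come from the calculi of Metcalfe, Olivetti and Gabbay [16, 17]. Their results already cover DL2 without $\oplus$ and comparisons. They also cover Yager$_r$ without $\oplus$, which is isomorphic to Łukasiewicz logic. Lucas and Mio [15] attach real scalars to formulas and eliminate a cancellation rule for Riesz spaces, where formulas are not multiplied by one another.

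The use of two turnstiles follows the sequents of relations of Baaz and Fermüller [2] and the relational hypersequents of Ciabattoni, Fermüller and Metcalfe [7]. STL$_\infty$ is isomorphic to standard Gödel logic with an involutive negation, and a logic of this kind is treated proof-theoretically in [8]. We claim no novelty for the existence of analytic calculi in these piecewise linear cases.

The closest completeness result with multiplication is that of Bacci, Mardare, Panangaden and Plotkin [3]. Their Polynomial Lawvere Logic contains the connectives of DL2, and its deduction system uses cut and is proved complete through the Positivstellensatz. A similar method is used for polynomial probability logic in [14]. Hilbert systems that combine sum and product appear in [9, 13]. Our contribution relative to these systems is completeness with finitely many analytic rules, for arbitrary semialgebraic connectives, together with the lower bound.

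The Quantitative Linear Logic of Capucci et al. [6] has cut elimination and differentiable additive connectives. Its provability is real-valued, and it is complete for a class of enriched algebras. Our calculi instead derive exactly the inequalities that hold in one given real semantics.

Two of our techniques have precedents outside this literature. Steps 4 and 5 of Theorem 5.2 reflect the distinction between tropical and real homomorphisms in Fritz's work on preordered semirings [11]. Lemma 7.2 uses the idea that low-degree consequences of binomial equations can be locally consistent, as in the polynomial calculus lower bounds of [5].

## 9 Conclusions and future work

We have strengthened the soundness theorems of [1] to cut-free completeness for the full propositional languages of DL2 and STL$_\infty$, using new calculi. The same structural rules serve every semialgebraic logic. They act on products of subformulas, and for DL2 no finite complete calculus of sound rules can bound the length of those products.

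Several questions remain. Our proof of cut admissibility is semantic and gives no explicit bound on the size of derivations. Yager$_r$ with $\oplus$ and irrational $r$ lies outside Theorem 4.2. Proposition 7.4 does not decide any particular parameter, such as $\nu=1$. Finally, the proofs here have not been mechanised, and it would be natural to add them to the Rocq development of [1].
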